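# Flow in Planar Graphs with Vertex Capacities and Many Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

Khuller and Naor reduced the minimum cut problem in a planar graph with vertex capacities, one source and one sink, to a planar problem with edge capacities only. They conjectured that no such reduction exists for many sources and sinks. We prove this for all reductions of polynomial size, local or not, in which the new capacities are affine functions of the old ones and the new number of terminals is bounded by a function of the old number.

The proof rests on a tight bound. For planar networks of size $n$ with vertex capacities and $k$ terminals, where $8\le k\le n^{1-\epsilon}$, the smallest $(\min,+)$ circuits that test whether given demands can be met have worst-case size $n^{\Theta(\sqrt k)}$. Without vertex capacities, polynomial size suffices for every $k$.

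The upper bound only needs the sinks to lie on $k$ faces, and the sources are unrestricted. For fixed $k$, given demands and binary capacities, it puts testing feasibility in NC and finding an integral flow in RNC.

## 1. Introduction

Maximum flow with capacities written in binary is P-complete [GSS], so fast parallel algorithms can be expected only for special networks. Planar networks are the classical example. There, cuts are made of dual cycles and flows are described by potentials on the faces [Ha]. Miller and Naor [MN] showed that any number of sources and sinks with given demands can be handled by one shortest path computation. In particular, feasibility is tested by a polynomial-size circuit that only adds and takes minima.

Khuller and Naor [KN] introduced vertex capacities into this setting. For one source and one sink they removed these capacities from the cut problem by letting the dual cycle jump over faces. With more terminals, they observed, two cycles can share a capacitated vertex and pay for it once. They conjectured that no similar reduction then exists. They also asked for which planar networks the flow function can be computed in parallel.

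Kaplan and Nussbaum [KaN] later found the flow for one source and one sink in $O(n\log n)$ time. Wang [Wa] and Enoch, Fox, Mesica and Mozes [EFMM] gave fast sequential algorithms for few terminals. For polynomially bounded capacities, general networks can now be solved in almost linear time [CKL], and they have long been known to be in RNC [KUW]. For binary vertex capacities and unboundedly many terminals, the best parallel times known to us are those for general networks. They are nearly linear either in $n$ [Or], [KP] or, by scaling, in the number of bits.

In this paper we determine what the sharing of vertices costs a shortest path method. We model such methods by $(\min,+)$ circuits whose inputs are arbitrary affine functions of the capacities. If the sinks lie on $k$ faces, a circuit of size $n^{O(\sqrt k)}$ tests whether given demands can be met (Theorem 3.4). Size $(n/k)^{\Omega(\sqrt k)}$ is necessary even with only $k\ge 8$ terminals in all, provided that $n/k$ exceeds a constant (Theorem 5.4).

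The lower bound proves the conjecture for affine reductions of polynomial size whose number of terminals is bounded by a function of $k$. It also shows that an affine reduction to the circulation problem of [MN], with any number of terminals, needs size $2^{\Omega(\sqrt n)}$ in the worst case (Theorem 5.6). These bounds use no complexity assumption.

For fixed $k$ and binary data, the feasibility test is in NC and an integral flow can be found in RNC (Theorem 4.4). The case $k=1$ includes the capacitated form of the wafer reconfiguration problem that motivated [KN], in which sources anywhere in a grid must be routed to its boundary. We also obtain a maximum flow in RNC when any number of sources and sinks lie on one face, in any order. Both results use a theorem about arbitrary networks: once the least and greatest feasible flow on every arc are known, a feasible flow can be found in RNC (Theorem 4.3). We do not settle the parallel complexity for unrestricted $k$.

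Several of our tools have earlier sources. Klein and Marx [KM] obtained the exponent $\sqrt k$ for planar multiway cut by bounding the treewidth of a dual solution. Amir, Krauthgamer and Rao [AKR] studied planar vertex cuts made of cycles glued at vertices. Exchanging parts of parse trees goes back to Jerrum and Snir [JS], and Korhonen [Ko] derived lower bounds for such circuits from treewidth. Contracting arcs by scale is familiar from [Or]. A parallel reduction from search to decision for matching appears in [AV].

## 2. Terminology and preliminaries

Let $G=(V,E)$ be a connected, loopless directed graph embedded in the plane. Its *size* is $n=|V|+|E|$. Every edge, and some of the vertices, have a capacity $c(\cdot)\ge0$. Each vertex has a supply $b(v)$, and the supplies sum to zero. The *sources* have $b>0$ and the *sinks* have $b<0$. Together they are the *terminals*, and they are uncapacitated. A flow $f$ is *feasible* if:

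(i) $0\le f(e)\le c(e)$ for every edge $e$;

(ii) the net outflow of every vertex $v$ is $b(v)$;

(iii) the inflow of every capacitated vertex $v$ is at most $c(v)$.

An undirected edge is treated as two opposite edges. A positive lower bound on an edge is simulated by subdividing the edge with a sink followed by a source. Thus the circulation problem of [KN] is included, with each positive lower bound counting as a sink.

In the *maximum flow* problem the terminals have no prescribed amounts. Its value equals the *minimum cut*, the least capacity of a set of edges and capacitated vertices meeting every path from a source to a sink.

The *split network* $H$ replaces each capacitated vertex $v$ by an arc $v'\to v''$ of capacity $c(v)$. Edges into $v$ enter $v'$, and edges out of $v$ leave $v''$. We speak of nodes and arcs in $H$, and of vertices and edges in $G$. For use in Corollary 4.5, we allow one arc of $H$ to have a lower bound $l(a)$ with $0\le l(a)\le c(a)$. On all other arcs $l=0$. The *slack* of a node set $S$ is
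$$\sigma(S)=c(\mathrm{out}(S))-l(\mathrm{in}(S))-b(S).$$

By Hoffman's theorem [Ho], a feasible flow exists if and only if $\sigma(S)\ge0$ for every $S$. In that case let $L(a)$ and $U(a)$ be the least and greatest feasible flow on the arc $a$. We call $[L(a),U(a)]$ its *range*. Applying the theorem with $l(a)$ raised, or with $c(a)$ lowered, gives
$$
\begin{aligned}
U(a)&=\min\Big\{c(a),\ l(a)+\min_{S:\,a\in \mathrm{in}(S)}\sigma(S)\Big\},\\
L(a)&=\max\Big\{l(a),\ c(a)-\min_{S:\,a\in \mathrm{out}(S)}\sigma(S)\Big\}.
\end{aligned}\tag{1}
$$

A *$(\min,+)$ circuit* has input gates labelled by real affine functions of $c$, and gates $\min$ and $+$ of fan-in two. Its size is the number of gates. It *tests feasibility* for $(G,b)$ if its output is nonnegative for exactly those real $c\ge0$ that admit a feasible flow.

We use three known facts.

**Proposition 2.1:**

(a) [DFHT] *A planar graph in which every vertex is within distance $\rho$ of one of $k$ centers has treewidth $O(\rho\sqrt k)$.*

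(b) [Bo] *A graph with $N$ vertices and treewidth $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log N)$.*

(c) [KUW] *Call a flow problem in an arbitrary directed graph* small *if its bounds and supplies are polynomially bounded integers. An integral solution of a feasible small problem can be found in RNC, by reduction to bipartite matching.*

## 3. Testing the cut conditions

In this section the sinks lie on at most $k$ faces, where $k\ge1$ is given. By reversing the edges, the same results hold with sources in place of sinks. A shortest path computation adds up inequalities between two potentials. We show that with vertex capacities it is enough to add up inequalities in $O(\sqrt k)$ variables.

### 3.1. Potentials and vertex capacities

Let $f_0$ be the function that satisfies (ii) and vanishes outside a fixed spanning tree. As in [Ha] and [MN], the functions satisfying (ii) are exactly
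$$F_e=f_0(e)+\varphi(\text{face left of }e)-\varphi(\text{face right of }e),$$
with one variable $\varphi$ for each face.

Let $v$ be a capacitated vertex with incident edges $e_1,\dots,e_d$ in cyclic order. We introduce variables $g_{v,0},\dots,g_{v,d}$ that accumulate its inflow. For its arc $a=v'v''$, put $F_a=g_{v,d}-g_{v,0}$ and $f_0(a)=0$. The *elementary expressions* are
$$c(a)-F_a\qquad\text{and}\qquad F_a-l(a)$$
for each arc $a$ of $H$, together with
$$\pm\,(g_{v,i}-g_{v,i-1}-\varepsilon_iF_{e_i}),\qquad 1\le i\le d,\tag{2}$$
for each capacitated $v$. Here $\varepsilon_i=1$ if $e_i$ enters $v$, and $\varepsilon_i=0$ otherwise.

The feasible flows are exactly the vectors $(F_a)$ at the points where all elementary expressions are nonnegative. Each elementary expression has the form $\alpha+\ell$. The constant $\alpha$ is affine in $c$, and $\ell$ is a linear form in at most four variables with coefficients $\pm1$.

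The *certificate* of a node set $S$ consists of:

- $c(a)-F_a$ for each arc $a$ leaving $S$;
- $F_a-l(a)$ for each arc $a$ entering $S$;
- the $d$ expressions (2) for $v$, with sign $+$ if $v'v''$ leaves $S$ and with sign $-$ if it enters $S$.

**Lemma 3.1:** *The certificate of $S$ sums identically to $\sigma(S)$.*

**Proof:** The expressions (2) telescope, and their effect is to replace $F_{v'v''}$ by the sum of $F_e$ over the edges entering $v$. After this replacement, conservation holds at every node of $H$ for every $\varphi$. Hence the net flow out of $S$ is $b(S)$. □

### 3.2. The structure of a cut

The *incidence graph* of a certificate has a vertex for each of its expressions and for each variable occurring in them. Each expression is adjacent to its variables.

**Lemma 3.2:** *Let $Q$ be a set of at most four nodes of $H$ that includes the ends of the arc with a lower bound, if there is one. Every node set $S_0$ is contained in a set $S$ with $S\cap Q=S_0\cap Q$ and $\sigma(S)\le\sigma(S_0)$, such that the incidence graph of the certificate of $S$ has treewidth $O(\sqrt k)$.*

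**Proof:** Mark the sinks and the nodes of $Q$, and start with $S=S_0$. Suppose that some node of $H-S$ has no directed path in $H-S$ to a marked node. Add to $S$ the set $R$ of nodes that it reaches in $H-S$. No new arc leaves $S$. Since $R$ contains no marked node, $b(R)\ge0$, and $S\cap Q$ and $l(\mathrm{in}(S))$ are unchanged. So the slack does not increase. Repeat until every node of $H-S$ reaches a marked node in $H-S$.

Let $X$ be the set of capacitated vertices with exactly one copy in $S$, and let $B$ be the set of vertices of $G$ with no copy in $S$. A directed path that passes through a capacitated vertex uses both of its copies. Therefore:

$(*)$ Every vertex of $X\cup B$ is joined in $G$ to a vertex with a marked copy by a path whose internal vertices lie in $B$.

We now draw the incidence graph on top of $G$. If an edge of $G$ enters or leaves $S$, put its expression at its midpoint. Around each $v\in X$ draw a small circle, and put the $i$-th expression (2) where the circle meets $e_i$. For $0<i<d$, put $g_{v,i}$ on the circle between $e_i$ and $e_{i+1}$. Between $e_d$ and $e_1$ put, in this order, $g_{v,d}$, the expression of $v'v''$, and $g_{v,0}$. Join $v$ to all the points on its circle.

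Put each face variable inside its face. Join it, outside the circles, to the points placed on the boundary edges of the face and to the sinks on that boundary. The resulting graph is planar and contains the incidence graph.

Contract the edges of $G$ with both ends in $B$. No point was placed on them, so the incidence graph is still a subgraph. Take as centers the variables of the $k$ faces that contain the sinks, and the images of the at most four vertices with a copy in $Q$.

Each edge of $G$ was divided into at most four pieces. By $(*)$, every vertex of $X\cup B$ is now within distance $4+4+1=9$ of a center. Every expression is within distance 2 of such a vertex, so the whole incidence graph is within distance 12 of the centers. Delete everything farther away and apply Proposition 2.1(a). □

### 3.3. The algorithm

Let $w=\lceil K\sqrt k\,\rceil$ for a sufficiently large constant $K$. We keep a table $T$ indexed by the linear forms with at most $w$ variables and integer coefficients of absolute value at most $3n$. There are $n^{O(\sqrt k)}$ such forms.

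Initially $T[\ell]$ is the least $\alpha$ for which $\alpha+\ell$ is elementary or identically zero, and $+\infty$ if there is none. We then perform $\lceil K\log n\rceil$ rounds of the simultaneous update
$$T[\ell]\leftarrow\min_{\ell'+\ell''=\ell}\big(T[\ell']+T[\ell'']\big).$$
Since $T[0]\le0$, no entry ever increases. Every finite $T[\ell]+\ell$ is a sum of elementary expressions, so it is nonnegative at every feasible point.

**Lemma 3.3:** *Let $S$ be as in Lemma 3.2, and let $\alpha+\ell$ be the sum of its certificate with at most one expression omitted. Then finally $T[\ell]\le\alpha$.*

**Proof:** By Proposition 2.1(b), the incidence graph has a binary tree decomposition of depth $O(\log n)$ with bags of size at most $\beta=O(\sqrt k)$. Assign each expression to the highest bag containing it. Let $\Sigma_x$ be the sum of the expressions assigned to the subtree of the bag $x$.

By Lemma 3.1 every variable cancels in the full sum. So a variable that survives in $\Sigma_x$ occurs both in an expression assigned inside the subtree and in one assigned outside it. Either the variable or the outside expression must then belong to $x$. Hence $\Sigma_x$ has at most $4\beta$ variables.

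To form $\Sigma_x$, add the sums of the two children, and then add the sum of the expressions assigned to $x$. The latter sums are formed beforehand, by balanced trees. This gives a summation tree of depth $O(\log n)$ in which each partial sum has at most $8\beta$ variables. Omitting one expression raises this bound to $8\beta+4\le w$. A variable occurs in at most $3n$ expressions of the certificate, so every partial sum is indexed in the table. The claim follows by induction up the summation tree. □

**Theorem 3.4:** *Suppose that the sinks of a planar network with vertex capacities and given demands lie on $k$ faces. Then a $(\min,+)$ circuit of size $n^{O(\sqrt k)}$ tests feasibility. Feasibility, and the ranges of all arcs of a feasible network, can be computed in $O(\sqrt k\log^2n)$ arithmetic steps on a CREW PRAM with $n^{O(\sqrt k)}$ processors.*

**Proof:** If the network is feasible, then $T[0]=0$. Otherwise some set has negative slack, and Lemmas 3.1–3.3 give $T[0]<0$. Which entries are finite does not depend on $c$, so the computation of $T[0]$ is a $(\min,+)$ circuit.

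Suppose that the network is feasible, and write $F_a=f_0(a)+\ell_a$. We claim that
$$U(a)=f_0(a)+T[-\ell_a],\qquad L(a)=f_0(a)-T[\ell_a].$$
Since $T[-\ell_a]-\ell_a\ge0$ at feasible points, $U(a)\le f_0(a)+T[-\ell_a]$. The elementary expression $c(a)-F_a$ shows that the right side is at most $c(a)$.

Now take a set of least slack among those entered by $a$, and apply Lemma 3.2 with the ends of $a$ in $Q$. Omit $F_a-l(a)$ from the certificate of the resulting set $S$. Lemma 3.3 gives $f_0(a)+T[-\ell_a]\le l(a)+\sigma(S)$, and (1) proves the claim for $U$. The proof for $L$ is the same, with a set left by $a$ and with $c(a)-F_a$ omitted.

Each round takes $O(\sqrt k\log n)$ steps. The faces and $f_0$ are found in $O(\log^2 n)$ steps by standard methods. □

## 4. Computing the flow function

The table does not itself give consistent potentials, which is the difficulty pointed out in [KN]. We recover a flow from the ranges instead. This part does not use planarity.

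Consider a feasible network with arc capacities and integer data, having at most $m$ nodes and at most $m$ arcs, where $m\ge2$. Suppose that its ranges are known. Subtract $L(a)$ from the flow on each arc, adjust the supplies, and delete the arcs with $L(a)=U(a)$. Each remaining arc has range $[0,w_a]$ for a positive integer $w_a$.

Put $\delta=1/(2m)$. Averaging flows that attain the two ends of every range shows that the box
$$\mathcal B=\{y:\ \delta w_a\le y_a\le(1-\delta)w_a\ \text{ for all } a\}$$
contains a feasible flow. So each arc tolerates an error proportional to its own range. The ranges may differ exponentially, and we must handle all scales at once.

Let $M=20m^3$. An arc has *class* $j$ if $M^j\le w_a<M^{j+1}$. The *$j$-blocks* are the weak components of the spanning subgraph formed by the arcs of class greater than $j$. For a vector $y$ on the arcs, define
$$\mathrm{err}_j(y)=\sum_{j\text{-blocks } Z}\big|\,y(\mathrm{out}(Z))-y(\mathrm{in}(Z))-b(Z)\,\big|.$$
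This is nondecreasing in $j$. It depends only on the arcs of class at most $j$. Changing these arcs by a total of $\Delta$ changes it by at most $2\Delta$.

**Lemma 4.1:** *Let $M^{j-4}\le\eta\le M^{j}$, and suppose that a given box $\mathcal B'\subseteq\mathcal B$ contains a vector with $\mathrm{err}_j\le\eta$. Then a vector of $\mathcal B'$ with $\mathrm{err}_j\le2m\eta$ can be found by solving one small flow problem.*

**Proof:** Give the arcs of class greater than $j$ any values allowed by $\mathcal B'$, and contract them. Require each other arc to lie in its interval of $\mathcal B'$. Require the net outflow of each block $Z$ to lie within $\eta$ of $b(Z)$. Round all these intervals outward to multiples of $\theta=\eta/(2m)$.

With one extra node to absorb the imbalances, this is a feasible flow problem. The arc bounds are below $M^{j+1}$ before rounding, and $|b(Z)|\le mM^{j+1}$ because a feasible flow exists. In units of $\theta$ the problem is therefore small.

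Solve it, and move each arc by at most $\theta$ to return to $\mathcal B'$. The error is at most $m(\eta+\theta)+2m\theta\le2m\eta$. □

Let $J$ be the least even number that is at least the largest class. The index $j$ below runs from $-2$ to $J$.

*An overview of the algorithm:*

*Step 1.* For all even $j$ in parallel, find $y^j\in\mathcal B$ with $\mathrm{err}_{j+2}(y^j)\le2mM^{j-2}$.

*Step 2.* For all odd $j$ in parallel, find $y^j\in\mathcal B$ with $\mathrm{err}_{j+1}(y^j)\le8m^2M^{j-1}$. It must equal $y^{j-1}$ on the arcs of class below $j$, and be within $mM^j$ of $y^{j+1}$ on each arc of class $j+1$.

*Step 3.* Let $y$ agree with $y^j$ on the arcs of class $j$, for every $j$. Take a spanning forest of maximum total range $\sum w_a$. Change $y$ on the forest alone so that conservation holds.

*Step 4.* Round the result to an integral flow.

Step 1 is an application of Lemma 4.1, since $\mathcal B$ contains a vector with no error. So is Step 2, by the next lemma.

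**Lemma 4.2:** *For odd $j$, the box specified in Step 2 contains a vector $h$ with $\mathrm{err}_{j+1}(h)\le4mM^{j-1}$.*

**Proof:** Both $y^{j-1}$ and $y^{j+1}$ have $\mathrm{err}_{j+1}\le2mM^{j-1}$. Contract the arcs of class greater than $j+1$. Decompose $y^{j-1}-y^{j+1}$ into simple cycles and simple paths that agree with its sign on every arc, each path running from a block of positive net outflow to a block of negative net outflow.

Let $h$ be $y^{j+1}$ plus those paths and cycles that use an arc of class below $j$. On every arc, $h$ lies between $y^{j-1}$ and $y^{j+1}$, so $h\in\mathcal B$. On the arcs of class below $j$ it equals $y^{j-1}$.

The total value of the added paths and cycles is at most the sum of the ranges of these arcs, which is at most $mM^j$. So $h$ is within $mM^j$ of $y^{j+1}$ on every arc. Finally, the net outflow of each block under $h$ lies between its values under $y^{j-1}$ and $y^{j+1}$. The error of $h$ is thus at most the sum of their errors. □

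**Theorem 4.3:** *In an arbitrary feasible network with binary integer capacities and supplies, an integral feasible flow can be computed from the ranges of the arcs in RNC. The algorithm is deterministic except for three rounds of small flow problems.*

**Proof:** We first show that $\mathrm{err}_j(y)\le10m^2M^{j-1}=\delta M^j$ for $0\le j\le J$.

If $j$ is odd, then $y$ agrees with $y^j$ on classes $j$ and $j-1$. On lower classes they differ by a total of at most $mM^{j-1}$. So $\mathrm{err}_j(y)\le(8m^2+2m)M^{j-1}$.

If $j$ is even, then $y$ differs from $y^{j-1}$ by at most $mM^{j-1}$ on each arc of class at most $j$. So $\mathrm{err}_j(y)\le8m^2M^{j-2}+2m^2M^{j-1}$.

The correction in Step 3 exists because each weak component has total supply zero. Let $a$ be a forest arc of class $j$, and let $Z$ be one side of its fundamental cut. The forest is maximum, so no arc of higher class crosses this cut, and $Z$ is a union of $j$-blocks. The change on $a$ is the imbalance of $Z$, whose absolute value is at most $\mathrm{err}_j(y)\le\delta w_a$. Since $y\in\mathcal B$, the corrected flow is feasible.

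In Step 4 we confine each arc between the floor and the ceiling of its flow. After subtracting the floors, this is a feasible small problem. All other operations are in NC, and $J$ is at most linear in the bit length of the data. □

Applying this to the split network, with the ranges from Theorem 3.4, we obtain:

**Theorem 4.4:** *Fix $k$. Consider planar networks with binary integer edge capacities, vertex capacities and demands, whose sinks lie on $k$ faces. Feasibility is in NC, and an integral feasible flow, if one exists, can be found in RNC. The number and positions of the sources are arbitrary.*

**Corollary 4.5:** *Suppose that all sources and sinks of a planar network with binary integer edge and vertex capacities lie on one face, in any number and order. Then the value of a maximum flow can be computed in NC, and a maximum flow in RNC.*

**Proof:** Put a new vertex $z$ in that face, with an edge from every sink and an edge to every source. Give $z$ and the new edges a capacity larger than the sum of all the others, and set $b=0$. The maximum flow value is $U(z'z'')$, which Theorem 3.4 computes with $k=1$. Make this value the lower bound of $z'z''$, compute the ranges again, and apply Theorem 4.3. □

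## 5. A lower bound

We now show that the exponent $\sqrt k$ is necessary for $(\min,+)$ circuits, and deduce the conjecture for affine reductions.

### 5.1. The network

Let $r\ge2$ and $q\ge48$, and let $D$ be the $r\times r$ grid graph. Put a source $s$ at every vertex of $D$ and a sink $t$ in every face, including the outer one. An incident pair $(s,t)$ is a *corner*. The edges of $D$ are not part of the network.

Across each edge $z$ of $D$ draw a *bar*. This is a path $v_{z,0},\dots,v_{z,q+1}$ with edges in both directions, whose ends are the sinks on the two sides of $z$. The inner vertices of the bars are the only capacitated vertices.

The bars around a source $s$ form a cycle. Draw a directed path, called a *spoke*, from $s$ to every vertex of this cycle. Each spoke has $q$ inner vertices, at *levels* $1,\dots,q$, and its end has level $q+1$. For $1\le i\le q$, join the vertices of level $i$ around $s$ into a *ring*, with edges in both directions. A spoke that ends in a sink is a *corner spoke*.

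The supplies are those of the flow that sends one unit along every corner spoke. Let $W$ be their total over the sources. The network is planar, has at most $2r^2$ terminals, and has size $O(r^2q^2)$. Its edges and capacitated vertices will be called *elements*.

Choose $h_s\in\{1,\dots,q\}$ for each source $s$ and $p_z\in\{1,\dots,q\}$ for each edge $z$ of $D$. Call the vertices $v_{z,p_z}$, and the spokes that end in them, *selected*. Let $A$ consist of the sources, the rings of level at most $h_s$ around each $s$, and the inner vertices of the selected spokes.

The *standard cut* $C=C(h,p)$ consists of the selected bar vertices, together with the edges from $A$ to vertices that are neither in $A$ nor selected. Every path from a source to a sink meets $C$, so feasibility requires $c(C)\ge W$. Such a path is *tight* for $C$ if it contains exactly one element of $C$. The corner spokes are tight for every standard cut.

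### 5.2. The terms of a circuit

Fix a circuit that tests feasibility for this network. A *parse tree* of a gate is obtained by unfolding the circuit below it, keeping both inputs at each $+$ and one input at each $\min$. The sum of its leaves is a *term* of the gate. Every gate computes the minimum of its terms. In particular, all terms of the output are nonnegative on feasible capacity vectors.

**Lemma 5.1:** *For every standard cut $C$, the output has a term $\lambda\,(c(C)-W)$ with $\lambda>0$.*

**Proof:** Each edge of $C$ lies on a simple tight path between the source and the sink of some corner. To find it, follow a spoke to the tail of the edge and cross the edge. Then follow an unselected spoke outward, and follow the bar away from its selected vertex. Each $v_{z,p_z}$ lies on such a path for each of the four corners next to $z$.

Divide the unit of each corner equally among its simple tight paths. Let $c^0$ be the resulting flow on the elements of $C$, where it is positive, and let $c^0=W+1$ on all other elements.

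Moving a little flow between two paths of one corner shifts flow from one element of $C$ to another. These shifts connect all elements of $C$, because each selected vertex serves its four corners and $D$ is connected. So they generate every sufficiently small change on $C$ with sum zero. Hence, near $c^0$, the feasible capacity vectors are exactly those with $c(C)\ge W$.

There are finitely many terms, so one of them is negative at points arbitrarily close to $c^0$. This term is nonnegative on a half-ball around $c^0$ and therefore vanishes at $c^0$. It must be a positive multiple of $c(C)-W$. □

The next normalization is similar to the elimination of reciprocal inputs in [JSS].

**Lemma 5.2:** *At the cost of a factor 7 in size, we may assume that every capacity has a nonnegative coefficient in every input gate.*

**Proof:** For a gate $u$, let $\mu_u$ be the coordinatewise minimum of the coefficient vectors of its terms. We compute $\tilde u=u-\mu_u\cdot c$ in place of $u$. An input gate becomes a constant, and a sum remains a sum. If $u=\min(u_1,u_2)$, then
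$$\tilde u=\min_{i=1,2}\big(\tilde u_i+(\mu_{u_i}-\mu_u)\cdot c\big),$$
where $\mu_{u_i}\ge\mu_u$. At the output $u$ we add $\mu_u\cdot c$ back. There $\mu_u\ge0$, because the feasible capacity vectors form a nonempty set that is closed under increasing coordinates. □

Assume this normal form. For each standard cut $C$, fix a parse tree of the term given by Lemma 5.1. An occurrence of a gate $u$ in this tree splits the term as $\alpha+\beta$, where $\alpha$ is the sum of the leaves below the occurrence. Write $\alpha_e$ for the coefficient of $c(e)$ in $\alpha$. Since no coefficient is negative, $\alpha_e=0$ for $e\notin C$.

For an edge $z$ of $D$ at $s$, let $\Pi_u(s,z)$ be the set of pairs $(h_s,p_z)$ of all standard cuts whose trees contain $u$. A pair $(h,p)$ in this set is *interior* if the set also contains pairs $(h',p')$ and $(h'',p'')$ with
$$h'<h,\quad p'>p\qquad\text{and}\qquad h''<h,\quad p''<p.$$
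The other pairs in the set are *extreme*. At most one pair on each line $h+p=\text{const}$ fails the first condition. At most one on each line $h-p=\text{const}$ fails the second. So there are fewer than $4q$ extreme pairs.

For a given standard cut, call $s$ *$u$-good* if, for every $z$ at $s$, the pair $(h_s,p_z)$ is not an extreme pair of $\Pi_u(s,z)$.

**Lemma 5.3:** *Let $\alpha$ belong to an occurrence of $u$ in the tree of $C$, and let $s$ be $u$-good. Then $\alpha$ has the same coefficient on all selected bar vertices around $s$ and on all edges of $C$ that lie on corner spokes of $s$. If $u$ is an input gate, this coefficient is zero.*

**Proof:** Fix $z$ at $s$. Since $(h_s,p_z)$ is interior, there is a standard cut $C'$ with $h'_s<h_s$ and $p'_z>p_z$ whose tree contains $u$. An occurrence of $u$ splits its term as $\alpha'+\beta'$. Exchanging the two subtrees shows that $\alpha+\beta'$ and $\alpha'+\beta$ are also terms of the output.

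Let $P_1$ be the corner spoke from $s$ to $v_{z,0}$. Let $e$ and $e'$ be its edges in $C$ and $C'$ respectively.

Let $P_2$ follow $P_1$ to level $h_s$, and then follow that ring over the spokes of $v_{z,1},v_{z,2},\dots$ to the spoke of $v_{z,p_z}$. It continues outward to $v_{z,p_z}$ and returns along the bar to $v_{z,0}$. Its only element in $C$ is $v_{z,p_z}$. Its only element in $C'$ is $e'$, because $h'_s<h_s$ and $p'_z>p_z$.

Let $c^1$ give the flow through each element when one unit is sent along every corner spoke. Define $c^2$ in the same way, with $P_1$ replaced by $P_2$. Both are feasible capacity vectors. All the paths used are tight for both cuts, so $\alpha+\beta$ and $\alpha'+\beta'$ vanish at $c^1$ and $c^2$.

At these points the two exchanged terms are nonnegative and sum to zero, so they vanish as well. It follows that $\alpha(c^i)=\alpha'(c^i)$ for $i=1,2$. Subtracting the two equations gives
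$$\alpha_e-\alpha_{v_{z,p_z}}=\alpha'_{e'}-\alpha'_{e'}=0.$$

A cut with $h''_s<h_s$ and $p''_z<p_z$ gives the same equality for the corner spoke at the other end of the bar. Going around $s$ proves the first claim.

If $u$ is an input gate, then $\alpha=\alpha'$. Hence $\alpha_e=0$, since $e\notin C'$. □

**Theorem 5.4:** *There is a constant $K$ such that, for all $k\ge8$ and $n\ge Kk$, some planar network with vertex capacities and given demands has size at most $n$, has at most $k$ terminals, and needs $(\min,+)$ circuits of size $(n/k)^{\Omega(\sqrt k)}$ to test feasibility. The same lower bound holds for computing the minimum cut.*

**Proof:** For a standard cut $C$ and a gate $u$, call a source *$u$-spoiled* if it fails to be good for $u$ or for one of the inputs of $u$. A *king path* is a sequence of distinct vertices of $D$ in which consecutive vertices are horizontal, vertical or diagonal neighbors. We claim that, for every $C$, there is a gate $u$ with a king path of $r$ sources that are all $u$-spoiled.

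Suppose not. A set of vertices that meets all grid paths between two opposite sides of $D$ contains a king path between the other two sides. So, for every $u$, the sources that are not $u$-spoiled contain both a left-right and a top-bottom grid path.

Consider an occurrence of $u$ in the tree of $C$. Lemma 5.3 assigns a coefficient to each $u$-good source. Adjacent $u$-good sources share a selected vertex, so their coefficients agree. All left-right paths of $u$-good sources meet one top-bottom path of such sources. They therefore carry the same coefficient, which we call the *value* of the occurrence.

At an input gate the value is zero. At any other gate, some left-right path is good for the gate and for both of its inputs. So the value at a $+$ gate is the sum of the values of its children, and the value at a $\min$ gate is that of its chosen child. Hence the root has value zero. By Lemma 5.1 its value is $\lambda>0$, and this contradiction proves the claim.

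Now choose all $h_s$ and $p_z$ independently and uniformly. For a fixed gate $u$, a source is $u$-spoiled with probability at most $3\cdot4\cdot4q/q^2=48/q$. These events are independent within one color class of the bipartite graph $D$, because they depend on disjoint sets of choices.

There are at most $r^28^r$ king paths with $r$ vertices, and each has at least $r/2$ vertices in one color class. So the gate $u$ satisfies the claim with probability at most
$$r^28^r(48/q)^{r/2}=r^2(3072/q)^{r/2}.$$
Taking Lemma 5.2 into account, the original circuit has size at least
$$\frac{(q/3072)^{r/2}}{7r^2}.$$
Choose $r=\lfloor\sqrt{k/2}\rfloor$ and $q=\Theta(\sqrt{n/k})$.

For the minimum cut, move each terminal to a new pendant vertex. When the capacities of the pendant edges are fixed at the supplies and demands, the minimum cut minus $W$ tests feasibility. □

### 5.3. Reductions to edge capacities

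An *affine reduction* of a network $G$ with vertex capacities is a planar network $G'$ with edge capacities only. Its capacities are affine functions of those of $G$ and are nonnegative for $c\ge0$. The two networks must have the same minimum cut value for all $c\ge0$.

The graph $G'$ may depend on $G$ in any way, and need not be efficiently computable. The reduction of [KN] for one source and one sink is affine, has linear size, and keeps the terminals.

To apply Theorem 5.4 we need small circuits for $G'$. We use dynamic programming over triangulated polygons, as in [BCFLR].

**Lemma 5.5:** *There is a function $\psi$ such that the minimum cut of a directed planar network of size $N$, with $\tau$ terminals and edge capacities only, has a $(\min,+)$ circuit of size $\psi(\tau)N^4$.*

**Proof:** Add edges of capacity zero to make the network connected. Give the dual of each edge $e$ length $c(e)$ in one direction and zero in the other, as usual. Subdivide the dual to make it simple, and draw it with straight edges and with vertices in general position. Represent each terminal by a generic point of its dual face.

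A closed polygonal curve has a vector $\omega\in\mathbb Z^\tau$ of winding numbers around these points. Choose the orientation so that the winding number drops when an edge $e$ crosses its dual of length $c(e)$.

A closed dual walk with $\omega_s>\omega_t$ pays for an edge of every directed path from $s$ to $t$. Conversely, the boundary of the source side of a minimum cut splits into simple directed polygons. For every source $s$ and sink $t$, their values $\omega_s-\omega_t$ sum to 1, so one of them has $\omega_s>\omega_t$.

For $\omega\in\{-1,0,1\}^\tau$, let $\Lambda(\omega)$ be the least length in any family of closed walks with vector $\omega$ that includes all such simple polygons. By the last paragraph, the minimum cut is the least value of $\sum_{\omega\in\Omega}\Lambda(\omega)$ over the sets $\Omega\subseteq\{-1,0,1\}^\tau$ that contain, for every source $s$ and sink $t$, a vector with $\omega_s>\omega_t$. The number of these sets depends only on $\tau$.

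To compute $\Lambda$, keep a table $P[x,y,\omega]$ with $\omega\in\{-1,0,1\}^\tau$. It holds the least length found so far of a walk from $x$ to $y$ that has vector $\omega$ when closed by the segment $yx$. Start with single edges, for which $\omega=0$.

In each round, combine $P[x,z,\omega']$ with $P[z,y,\omega'']$. The new vector is $\omega'+\omega''$ plus the vector of the triangle $xzy$. Keep the result if this vector lies in $\{-1,0,1\}^\tau$. At the end, close the walks with single dual edges.

Every simple polygon can be triangulated, and each diagonal cuts off a simple polygon, whose vector lies in $\{-1,0,1\}^\tau$. So $O(N)$ rounds account for all simple polygons. Each round has size $O(9^\tau N^3)$. □

**Theorem 5.6:**

(a) *There is no polynomial $\pi$ and function $\tau$ such that every planar network with vertex capacities, of size $n$ and with $k$ terminals, has an affine reduction of size at most $\pi(n)$ with at most $\tau(k)$ terminals.*

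(b) *Suppose that feasibility of given demands in a planar network with vertex capacities is expressed as feasibility of a planar circulation with bounds on the edges only, or as the absence of negative cycles in an arbitrary directed graph. If the bounds or lengths are affine in the capacities, then the new graph has size $2^{\Omega(\sqrt n)}$ in the worst case.*

**Proof:** (a) Substitute the affine capacities into the circuit of Lemma 5.5. For each fixed $k$, this gives circuits of size $O(\pi(n)^4)$ for the minimum cut with vertex capacities. The exponent does not depend on $k$. For a sufficiently large fixed $k$ and $n\to\infty$, this contradicts Theorem 5.4.

(b) A planar circulation with edge bounds is feasible exactly when the dual has no negative cycle, and the dual lengths are linear in the bounds [MN]. In a graph of size $N$, repeated squaring tests for negative cycles with a $(\min,+)$ circuit of size $O(N^3\log N)$. Apply Theorem 5.4 with $k=\lfloor n/K\rfloor$. □

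## 6. Conclusions and open problems

Dual cycles that share capacitated vertices can form a grid, but with the sinks on $k$ faces it is enough to consider cuts whose certificates have treewidth $O(\sqrt k)$. For $8\le k\le n^{1-\epsilon}$, this determines the worst-case size of $(\min,+)$ circuits for feasibility up to a constant factor in the exponent.

The last question of [KN] remains open in full generality. Is the planar circulation problem with binary vertex capacities in NC when both sources and sinks are unrestricted? Theorem 5.4 shows that a $(\min,+)$ recurrence alone cannot put it there. It says nothing about algorithms that subtract computed values or branch on them, and it does not prove P-completeness.

Theorem 5.6(a) does not cover reductions that are nonlinear in the capacities, or that introduce unboundedly many terminals without prescribed demands. We do not know whether such reductions help. It would also be interesting to extend Theorem 4.4 from given demands to maximum flow with many sources and one sink.

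## References

[AKR] E. Amir, R. Krauthgamer and S. Rao, *Constant factor approximation of vertex-cuts in planar graphs*, STOC (2003).

[AV] N. Anari and V. V. Vazirani, *Matching is as easy as the decision problem, in the NC model*, ITCS (2020).

[BCFLR] T. Biedl, É. Colin de Verdière, F. Frati, A. Lubiw and G. Rote, *Finding a shortest curve that separates few objects from many*, SoCG (2025).

[Bo] H. L. Bodlaender, *NC-algorithms for graphs with small treewidth*, WG (1988).

[CKL] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, FOCS (2022).

[DFHT] E. D. Demaine, F. V. Fomin, M. Hajiaghayi and D. M. Thilikos, *Fixed-parameter algorithms for $(k,r)$-center in planar graphs and map graphs*, ACM Transactions on Algorithms, Vol. 1 (2005).

[EFMM] J. Enoch, K. Fox, D. Mesica and S. Mozes, *A faster algorithm for maximum flow in directed planar graphs with vertex capacities*, ISAAC (2021).

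[GSS] L. Goldschlager, R. Shaw and J. Staples, *The maximum flow problem is log space complete for P*, Theoretical Computer Science, Vol. 21 (1982).

[Ha] R. Hassin, *Maximum flow in $(s,t)$ planar networks*, Information Processing Letters, Vol. 13 (1981).

[Ho] A. J. Hoffman, *Some recent applications of the theory of linear inequalities to extremal combinatorial analysis*, Proceedings of Symposia in Applied Mathematics, Vol. 10 (1960).

[JS] M. Jerrum and M. Snir, *Some exact complexity results for straight-line computations over semirings*, Journal of the ACM, Vol. 29 (1982).

[JSS] S. Jukna, H. Seiwert and I. Sergeev, *Reciprocal inputs in arithmetic and tropical circuits*, ECCC (2020).

[KaN] H. Kaplan and Y. Nussbaum, *Maximum flow in directed planar graphs with vertex capacities*, Algorithmica, Vol. 61 (2011).

[KM] P. N. Klein and D. Marx, *Solving planar $k$-terminal cut in $O(n^{c\sqrt k})$ time*, ICALP (2012).

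[KN] S. Khuller and J. Naor, *Flow in planar graphs with vertex capacities*, Cornell TR 90-1089 (1990); Algorithmica, Vol. 11, pp. 200–225 (1994).

[Ko] T. Korhonen, *Lower bounds on dynamic programming for maximum weight independent set*, ICALP (2021).

[KP] A. Karczmarz and P. Pilarski, *Strongly polynomial parallel maximum flow revisited*, arXiv:2608.12171 (2026).

[KUW] R. M. Karp, E. Upfal and A. Wigderson, *Constructing a perfect matching is in Random NC*, Combinatorica, Vol. 6 (1986).

[MN] G. L. Miller and J. Naor, *Flow in planar graphs with multiple sources and sinks*, SIAM Journal on Computing, Vol. 24 (1995).

[Or] J. B. Orlin, *A faster strongly polynomial minimum cost flow algorithm*, Operations Research, Vol. 41 (1993).

[Wa] Y. Wang, *Maximum integer flows in directed planar graphs with multiple sources and sinks and vertex capacities*, SODA (2019); arXiv:1804.08683.
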